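# Dynamic Neighborhoods and the Exact Error Tolerance of Variable-Sample Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In variable-sample simulated annealing, both the estimate of the objective function and the distribution used to select a neighbor may change at each iteration. We ask how much estimation error the method tolerates when both freedoms are used, and we determine the worst case exactly. We assume a finite feasible set and sufficiently slow logarithmic cooling. The selection distributions are lazy, are reversible with weights bounded away from zero, and cross every cut with probability at least of order $k^{-\theta}$ at iteration $k$, where $0<\theta<1$. For every objective function and error bound, an explicit recursion gives the worst-case decay exponent of the probability of each point. Errors can be amplified exponentially in the number of points: for the objective $g(x)=x$ on $\{1,\dots,S\}$, a bound $\varepsilon$ on the errors in differences guarantees convergence if and only if $\varepsilon<2^{2-S}$. For $S\ge3$, the algorithm can converge to a non-optimal point even though every estimate ranks all points correctly. The proofs rest on the exact solution of an extremal problem for lazy inhomogeneous Markov chains that satisfy detailed balance up to a given factor.

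**Keywords:** Stochastic optimization, simulated annealing, dynamic neighborhoods, inhomogeneous Markov chains, sample-path bounds.

## 1 Introduction

Many decisions under uncertainty amount to choosing among finitely many alternatives whose performance can only be simulated. The resulting problem is

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x,\omega)]\},\qquad X=\{1,\dots,S\},\tag{1.1}$$

and an algorithm for it must work with estimates of $g$. When a single estimate is used throughout, the effect of the error is simple. If all differences $g(x)-g(y)$ are estimated to within $\varepsilon$, then a minimizer of the estimate is $\varepsilon$-optimal.

Homem-de-Mello [8] studies a version of simulated annealing that uses a new estimate $\hat g_k$ at each iteration, and analyzes it for each sample path separately. A distinctive feature of that work is that the *selection distribution* $R(k)$, which proposes the next point, may also vary. This permits *dynamic neighborhoods*, chosen for instance according to the estimates already obtained. Convergence is proved in [8] when the estimation errors and the differences between $R(k)$ and its limit vanish at summable polynomial rates. Such rates leave the two sources of variation no room to interact. It is natural to ask what happens without them: *if the estimates are accurate to within $\varepsilon$ and the neighborhoods are dynamic, how far from optimal can the algorithm be driven?*

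Gelfand and Mitter [4], Gutjahr and Pflug [5] and Bouttier and Gavra [1] treat vanishing noise with a fixed selection distribution. The last of these papers allows any polynomial growth of the sample size. Del Moral and Miclo [3] and Robini and Reissman [14] allow more general time dependence, but the energies or transition costs converge. Non-vanishing perturbations of a *single* transition matrix are well understood. Their effect on the logarithm of the stationary distribution is at most linear in the number of states; see O'Cinneide [11] and, at low temperature, Candogan, Ozdaglar and Parrilo [2].

For *sequences* of perturbed matrices, Saloff-Coste and Zúñiga [15] pose the general problem of *stability*, that is, of comparing the law of the chain with a reference measure at all times. The result closest to ours is due to Hendrickx and Tsitsiklis [7]. For consensus systems whose rates are symmetric up to a factor $\lambda$, they construct monotone quantities from the geometric weights $\lambda^{-i}$. This corresponds to a uniform reference measure. Annealing requires reference measures whose entries have very different orders of magnitude, and there the behavior is quite different.

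In this paper we first find the exact range of the probability of every set, for an arbitrary reference measure, over all lazy chains that satisfy detailed balance up to a factor $\lambda$. The largest possible increase in the probability of a point is by the factor $\lambda^{2^{S-1}-1}$. We then answer the question above, for slow logarithmic cooling and for the lazy, reversible and polynomially connected selection distributions defined in section 3.1. We obtain the exact worst-case exponent of every point and the exact error tolerance of every non-constant objective function. To our knowledge, neither the question nor these formulas have appeared before.

The worst case is attained by rules that act as pumps. That alternating reversible dynamics can transport probability is familiar from Parrondo's games [6] and stochastic pumps [13]. Nested time scales are used by Owen and Horowitz [12] to obtain high sensitivity in kinetic schemes. Our contribution is to identify the optimal pump and prove that nothing does better. These rules are built with knowledge of $g$. They delimit what can be guaranteed, and are not meant to describe a typical implementation.

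Section 2 solves the extremal problem for Markov chains, section 3 applies it to annealing and to the choice of sample sizes, and section 4 contains concluding remarks.

## 2 Approximately reversible Markov chains

Let $S\ge2$ and $L_j=\{j,\dots,S\}$. Fix weights $\pi_1\ge\dots\ge\pi_S>0$ and a number $\lambda>1$. Let $\mathcal P(\pi,\lambda)$ be the set of stochastic matrices $P$ on $X$ such that

$$P_{xx}\ge\tfrac12,\qquad \pi_yP_{yx}\le\lambda\,\pi_xP_{xy}\qquad\text{for all }x,y.$$

Put $M_{S+1}=m_{S+1}=0$ and $\Gamma_S=\lambda$. For $j=S,\dots,1$, define

$$M_j=M_{j+1}+\pi_j\Gamma_j,\qquad m_j=m_{j+1}+\frac{\pi_j}{\Gamma_j},\qquad \Gamma_{j-1}=\frac{M_j}{m_j},\qquad K_j=\frac{\Gamma_{j-1}}{\Gamma_j}.\tag{2.1}$$

Since $M_{j+1}=\Gamma_jm_{j+1}$, we have

$$M_j=\Gamma_j(\pi_j+m_{j+1}),\qquad K_j=\frac{\pi_j+m_{j+1}}{m_j}=\frac{M_j}{\pi_j+M_{j+1}}.\tag{2.2}$$

Next, define functions $\varphi_j$ on the subsets of $L_j$ by $\varphi_{S+1}(\emptyset)=0$ and

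$$\varphi_j(A)=\begin{cases}K_j\,\varphi_{j+1}(A)&\text{if }j\notin A,\\ \pi_j\Gamma_j+\varphi_{j+1}(A\setminus\{j\})&\text{if }j\in A.\end{cases}\tag{2.3}$$

Then $\varphi_j(\emptyset)=0$ and $\varphi_j(L_j)=M_j$. We shall show that $\Phi(A):=\varphi_1(A)/M_1$ is the supremum of the probabilities that can be placed on $A$. For a single point, (2.3) gives

$$\Phi(\{j\})=\frac{\pi_j}{K_jm_1}.\tag{2.4}$$

### 2.1 An invariant bound

**Lemma 2.1** *We have $\lambda=K_S\le K_{S-1}\le\dots\le K_1$ and $K_j\le\Gamma_j$. In particular, $\lambda=\Gamma_S<\dots<\Gamma_0$.*

**Proof:** Clearly $K_S=\lambda$. For $j<S$, (2.1) and (2.2) give

$$K_jm_j=\pi_j+\frac{\pi_{j+1}}{\Gamma_{j+1}}+m_{j+2},\qquad K_{j+1}m_j=\frac{\pi_j}{\Gamma_{j+1}}+\pi_{j+1}+m_{j+2}.$$

The difference is $(\pi_j-\pi_{j+1})(1-1/\Gamma_{j+1})$, so the first assertion follows by downward induction. The second follows from (2.2), because $M_j\le\Gamma_j(\pi_j+M_{j+1})$. ∎

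For $A\subseteq L_j$ and $x\in L_j$, consider the marginal density

$$\rho_j(x,A)=\frac{\varphi_j(A\cup\{x\})-\varphi_j(A\setminus\{x\})}{\pi_x}.$$

The essential property is that this density drops by a factor of at least $\lambda$ across the boundary of every set.

**Lemma 2.2** *For each $j$:*

*i. $\rho_j(x,A)\ge\lambda$, and $\rho_j(x,A)$ is nonincreasing in $A$;*

*ii. $\rho_j(x,A)\ge\lambda\rho_j(y,A)$ whenever $x\in A$ and $y\in L_j\setminus A$.*

**Proof:** Put $f_j(A)=(1-t)\Gamma_{j-1}+tK_j$, where $t=\varphi_j(A)/M_j$. We prove (i) and (ii) by downward induction, together with

$$\lambda\rho_j(y,A)\le f_j(A)\quad(y\in L_j\setminus A),\qquad K_j\rho_j(x,A)\ge\lambda f_j(A)\quad(x\in A).\tag{2.5}$$

For $j=S$ we have $\rho_S\equiv\lambda$, $f_S(\emptyset)=\lambda^2$ and $f_S(\{S\})=\lambda$, so all assertions hold.

Let $j<S$ and $B=A\setminus\{j\}$. By the induction hypothesis $\varphi_{j+1}$ is increasing, so $s:=\varphi_{j+1}(B)/M_{j+1}$ lies in $[0,1]$. Set $\kappa=K_j$ if $j\notin A$ and $\kappa=1$ otherwise. By (2.2),

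$$\beta:=\frac{K_j-1}{\pi_j}=\frac{\Gamma_j-1}{\pi_j+M_{j+1}},\qquad \beta M_{j+1}=\Gamma_j-K_j,\qquad \beta M_j=\Gamma_{j-1}-K_j.$$

It follows from (2.3) that

$$\begin{aligned}\rho_j(x,A)&=\kappa\,\rho_{j+1}(x,B)\qquad(x>j),\\ r:=\rho_j(j,A)&=\Gamma_j-\beta\varphi_{j+1}(B)=(1-s)\Gamma_j+sK_j,\\ f_j(A)&=\Gamma_{j-1}-\beta\varphi_j(A)=\kappa r.\end{aligned}$$

The first two lines prove (i).

Since $K_j\ge K_{j+1}$, we have $f_{j+1}(B)\le r$ and $r/K_j\le f_{j+1}(B)/K_{j+1}$. Hence (2.5) for $j+1$ yields

$$\lambda\rho_{j+1}(y,B)\le r\quad(y\in L_{j+1}\setminus B),\qquad K_j\rho_{j+1}(x,B)\ge\lambda r\quad(x\in B).\tag{2.6}$$

These two inequalities are (ii) in the cases $x=j$ and $y=j$, respectively. The case $x,y>j$ is inherited from $j+1$.

Finally, multiplying (2.6) by $\kappa$ gives (2.5) for points other than $j$. For the point $j$, either inequality in (2.5) reduces to $\lambda\le K_j$. ∎

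We now show that the bound $\Phi$ is preserved by a transition. The level-set argument is the one used by Lovász and Simonovits [9] and by Morris and Peres [10] for lazy chains.

**Lemma 2.3** *Let $P\in\mathcal P(\pi,\lambda_0)$, where $1\le\lambda_0\le\lambda$. Let $\mu$ be a probability vector with $\mu(B)\le z\Phi(B)$ for all $B\subseteq X$. Then, for all $A\subseteq X$,*

$$(\mu P)(A)\le z\left[\Phi(A)-\frac{\lambda-\lambda_0}{M_1}\sum_{x\in A,\ y\notin A}\pi_xP_{xy}\right].$$

**Proof:** Let $h(x)=\sum_{y\in A}P_{xy}$ and $A_t=\{x:h(x)>t\}$. Then

$$(\mu P)(A)=\int_0^1\mu(A_t)\,dt\le\frac z{M_1}\int_0^1\varphi_1(A_t)\,dt.$$

Because $P_{xx}\ge1/2$, we have $A_t\supseteq A$ for $t<1/2$ and $A_t\subseteq A$ for $t>1/2$. Adding or removing one point at a time and using Lemma 2.2(i), we obtain in both cases

$$\varphi_1(A_t)\le\varphi_1(A)+\sum_{y\in A_t\setminus A}\pi_y\rho_1(y,A)-\sum_{x\in A\setminus A_t}\pi_x\rho_1(x,A).$$

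The integral of the right-hand side over $t\in[0,1]$ is

$$\varphi_1(A)+\sum_{x\in A,\ y\notin A}\big[\rho_1(y,A)\pi_yP_{yx}-\rho_1(x,A)\pi_xP_{xy}\big].$$

By Lemma 2.2, each bracket is at most $-(1-\lambda_0/\lambda)\rho_1(x,A)\pi_xP_{xy}\le-(\lambda-\lambda_0)\pi_xP_{xy}$. ∎

### 2.2 Nested pumps

We turn to the construction that attains the bound. For distinct points $u,v\le j$, define a measure $\nu_j^{uv}$ on $\{u,v\}\cup L_{j+1}$ by

$$\nu_j^{uv}(u)=\pi_u/\Gamma_j,\qquad \nu_j^{uv}(v)=\pi_v,\qquad \nu_j^{uv}(l)=\pi_l/\Gamma_l\quad(l>j).$$

Let $\Pi_j^{uv}$ be the stochastic matrix that replaces any point of this set by a draw from the normalized measure, and fixes all other points. It favors $v$ over $u$ by the factor $\Gamma_j$, relative to $\pi$.

The matrices $E^{uv}:=\Pi_S^{uv}$ involve only two points, and we call them *letters*. Given an integer $n\ge1$, define words in these letters by

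$$W_S^{uv}=E^{uv},\qquad W_{j-1}^{uv}=\big(W_j^{uj}\,W_j^{jv}\big)^n\quad(u,v<j).$$

Thus the point $j$ is repeatedly filled from $u$ and emptied into $v$, each time with the help of the points of $L_{j+1}$. The word $W_j^{uv}$ has $(2n)^{S-j}$ letters, all acting within $\{u,v\}\cup L_{j+1}$.

We identify a word with its matrix product, and write $\|\cdot\|$ for the maximum absolute row sum. In this norm, the distance between two products of stochastic matrices is at most the sum of the distances between corresponding factors.

**Lemma 2.4** *Let $\alpha=\pi_S/(2\pi_1)$ and $\delta=2(3n)^S(1-\alpha)^n$. Then $\|W_j^{uv}-\Pi_j^{uv}\|\le\delta$. Moreover, every prefix $W'$ of $W_j^{uv}$ satisfies*

$$1-W'_{vv}\le\frac{\pi_u}{\Gamma_j\pi_v}+(S-j)\Big(\frac{2S}\lambda+\delta\Big).\tag{2.7}$$

**Proof:** Both assertions are immediate for $j=S$. Let $u,v<j$ be distinct, and put $Q=\Pi_j^{uj}\Pi_j^{jv}$, $\nu=\nu_{j-1}^{uv}$ and $U=\{u,v\}\cup L_j$.

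By (2.2), the masses that $\nu_j^{uj}$ gives to $u$ and to $L_j$ are $K_j$ times those given by $\nu$. Hence applying $\Pi_j^{uj}$ to $\nu$ does not change the total masses of $u$, $v$ and $L_j$. Since $\nu_j^{jv}$ is the restriction of $\nu$ to $\{v\}\cup L_j$, applying $\Pi_j^{jv}$ then restores $\nu$. Thus $\nu Q=\nu$.

From any point of $U$, the first factor of $Q$ leads into $\{v\}\cup L_j$ with probability at least $\pi_j/(\pi_j+\pi_u)\ge\alpha$. The rows of $Q$ indexed by $U$ therefore have a common component of mass $\alpha$, and so

$$\|Q^n-\Pi_{j-1}^{uv}\|\le2(1-\alpha)^n.$$

If $\delta_j$ denotes the largest of the errors $\|W_j^{uv}-\Pi_j^{uv}\|$ at level $j$, then $\delta_S=0$ and $\delta_{j-1}\le2n\delta_j+2(1-\alpha)^n$. This gives $\delta_j\le2(3n)^{S-j}(1-\alpha)^n$, which proves the first assertion and also shows that $2n\delta_j\le\delta$.

A prefix of $W_{j-1}^{uv}$ consists of $i\le n$ complete rounds, followed by a prefix of $W_j^{uj}$ and a prefix of $W_j^{jv}$, either of which may be empty. Invariance of $\nu$ gives $\nu(v)\big(1-(Q^i)_{vv}\big)\le\nu(U\setminus\{v\})$. Starting at $v$, the probability of being elsewhere after the complete rounds is therefore at most

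$$\frac{\pi_u}{\Gamma_{j-1}\pi_v}+\frac{m_j}{\pi_v}+\delta\le\frac{\pi_u}{\Gamma_{j-1}\pi_v}+\frac S\lambda+\delta.$$

The prefix of $W_j^{uj}$ fixes $v$. By induction, the prefix of $W_j^{jv}$ contributes at most $1/\lambda+(S-j)(2S/\lambda+\delta)$. Adding these bounds proves (2.7) at level $j-1$. ∎

For $A\subseteq X$, let $\Pi_A$ be the product, in the order $j=1,\dots,S-1$, of the matrices $\Pi_{j+1}^{j,j+1}$ if $j\notin A$ and $\Pi_{j+1}^{j+1,j}$ if $j\in A$.

**Lemma 2.5** *Every row of $\Pi_A$ gives mass $\Phi(A)$ to $A$.*

**Proof:** The $j$th factor acts on $L_j$. By (2.2), it sends each point of $L_j$ into $L_{j+1}$ with probability

$$\frac{M_{j+1}}{\pi_j+M_{j+1}}=\frac{K_jM_{j+1}}{M_j}\quad\text{if }j\notin A,\qquad \frac{m_{j+1}}{\pi_j+m_{j+1}}=\frac{M_{j+1}}{M_j}\quad\text{if }j\in A.$$

Otherwise it sends the point to $j$, which later factors fix. Comparison with (2.3) shows, by downward induction, that the factors $j,\dots,S-1$ send each point of $L_j$ into $A$ with probability $\varphi_j(A\cap L_j)/M_j$. ∎

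### 2.3 The exact bound

Let $\bar\pi$ be the normalization of $\pi$.

**Theorem 2.1** *For every $A\subseteq X$, the supremum of $(\bar\pi P^{(1)}\cdots P^{(k)})(A)$ over all finite sequences in $\mathcal P(\pi,\lambda)$ equals $\Phi(A)$. The infimum equals $1-\Phi(X\setminus A)$.*

**Proof:** Let $B$ minimize $\varphi_1(B)/\pi(B)$ among nonempty sets, with minimum $c$. If $B\ne X$, then $\rho_1(x,B)\le c\le\rho_1(y,B)$ for $x\in B$ and $y\notin B$, contrary to Lemma 2.2. Hence $B=X$, which means that $\bar\pi\le\Phi$ on all sets. Lemma 2.3 now gives the upper bound.

Each letter $E^{uv}$ is idempotent, so it is the limit of the powers of $(I+E^{uv})/2\in\mathcal P(\pi,\lambda)$. By Lemma 2.4 with $n\to\infty$, the matrix $\Pi_A$ is a limit of products from $\mathcal P(\pi,\lambda)$, and Lemma 2.5 shows that the bound is sharp. The infimum is obtained by taking complements. ∎

**Corollary 2.1** *For all such sequences and all $j$,*

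$$(\bar\pi P^{(1)}\cdots P^{(k)})(j)\le\lambda^{2^{S-1}-1}\,\bar\pi_j.$$

*No smaller constant is valid for all $\pi$.*

**Proof:** Lemma 2.1 gives $\Gamma_{j-1}\le\Gamma_j^2$, so $\Gamma_1\le\lambda^{2^{S-1}}$. Also $m_1\ge\pi(X)/\Gamma_1$ and $K_j\ge\lambda$. The bound follows from (2.4). If all ratios $\pi_{l+1}/\pi_l$ tend to zero, then $K_l/\Gamma_l\to1$ and $m_1\Gamma_1/\pi(X)\to1$, so the bound is approached at $j=S$. ∎

**Remark:** For uniform $\pi$, the recursion gives $\Phi(A)=(1-\lambda^{-|A|})/(1-\lambda^{-S})$, and we recover the geometric weights of [7]. The doubling of the exponent at each level requires unequal weights.

## 3 Simulated Annealing

### 3.1 The algorithm and the assumptions

Write $g_x=g(x)$, and number the points so that $g_1\le\dots\le g_S$. Let $\Delta=g_S-g_1$, and let $X^*$ be the set of optimal solutions. At iteration $k\ge2$, the algorithm has an estimate $\hat g_k=g+e_k$, a selection matrix $R(k)$ and a temperature $T_k=\Lambda/\log k$. It moves from $x$ to $y\ne x$ with probability

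$$P_{xy}(k)=R_{xy}(k)\exp\big(-[\hat g_k(y)-\hat g_k(x)]^+/T_k\big).$$

As in [8], we condition on the samples. The estimates and selection matrices may depend on the samples, but not on the trajectory of the algorithm, so the points visited form an inhomogeneous Markov chain. Let $p_k$ be its law at iteration $k$, from an arbitrary initial point.

We call the selection rule *$\theta$-admissible*, where $0\le\theta<1$, if there is a constant $c_0>0$ such that the following hold for all large $k$.

**Assumption R1:** $R_{xx}(k)\ge1/2$ for all $x$, and $R(k)$ is reversible with respect to a probability vector $w(k)$ whose entries are at least $c_0$.

**Assumption R2:** For each nonempty proper subset $A$ of $X$, there are $x\in A$ and $y\notin A$ with $R_{xy}(k)\ge c_0k^{-\theta}$.

Apart from laziness, these assumptions are weaker than those of [8], where $R(k)$ is reversible and converges to an irreducible matrix.

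For $\varepsilon\ge0$, set $H_S=\varepsilon$ and define, for $j=S,\dots,1$,

$$b_j=\min_{l\ge j}(g_l+H_l),\qquad H_{j-1}=H_j+b_j-g_j.\tag{3.1}$$

Then put

$$I_j=\sum_{l=2}^j\,[g_l-g_{l-1}-H_l]^+.\tag{3.2}$$

Without errors, $I_j=g_j-g_1$ is the usual Gibbs exponent. With errors, the $l$th gap between consecutive values is reduced by $H_l$. By induction, $H_j=H_j(\varepsilon)$ is continuous and strictly increasing in $\varepsilon$, and

$$(S-j+1)\varepsilon\le H_j\le2^{S-j}\varepsilon.$$

### 3.2 Convergence under bounded errors

We write $\asymp$ for equality up to positive factors that depend only on $S$.

**Lemma 3.1** *Let $\pi_x=e^{-g_x/T}$ and $\lambda=e^{\varepsilon/T}$, with $\varepsilon,T>0$. Then*

$$\Gamma_j\asymp e^{H_j/T},\qquad M_1\asymp e^{(H_1-g_1)/T},\qquad \Phi(\{j\})\asymp e^{-I_j/T}.$$

*For nonempty $A$, $\log\Phi(A)$ is a Lipschitz function of $1/T$.*

**Proof:** Both $\pi_l$ and $\Gamma_l$ are nonincreasing in $l$, so $M_j\asymp\pi_j\Gamma_j$. If $\Gamma_l\asymp e^{H_l/T}$ for $l\ge j$, then $m_j\asymp e^{-b_j/T}$, and (2.1) gives $\Gamma_{j-1}\asymp e^{H_{j-1}/T}$. This proves the first two estimates.

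By (2.4), $\Phi(\{j\})\asymp e^{-(b_j-b_1)/T}$. The third estimate follows because

$$b_l-b_{l-1}=[b_l-g_{l-1}-H_{l-1}]^+=[g_l-g_{l-1}-H_l]^+.$$

Finally, $\Phi(A)$ is built from exponentials in $1/T$ by sums, products and quotients of positive functions. These operations preserve boundedness of the logarithmic derivative. ∎

**Assumption E1:** $\limsup_{k\to\infty}\max_{x,y}\,(e_k(x)-e_k(y))\le\varepsilon$.

**Theorem 3.1** *Suppose that assumption E1 holds with $\varepsilon\ge0$, that the selection rule is $\theta$-admissible, and that*

$$(1-\theta)\Lambda>\Delta+H_1(\varepsilon).\tag{3.3}$$

*Then $\limsup_{k\to\infty}T_k\log p_k(j)\le-I_j$ for all $j$.*

**Proof:** Choose $\varepsilon<\varepsilon'<\varepsilon''$ so that (3.3) still holds with $\varepsilon''$. Let $\Phi_k$ be the function $\Phi$ for $\pi_x=e^{-g_x/T_k}$ and $\lambda=e^{\varepsilon''/T_k}$. All statements below concern large $k$.

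The matrix $P(k)$ is lazy and reversible with respect to the weights $w_x(k)e^{-\hat g_k(x)/T_k}$. Hence $P(k)\in\mathcal P(\pi,\lambda_0)$, where $\lambda_0=e^{\varepsilon'/T_k}/c_0\le\lambda/2$. For a nonempty proper subset $A$, the pair $x,y$ given by R2 satisfies

$$\pi_xP_{xy}(k)\ge c_0k^{-\theta}e^{-(g_S+\varepsilon')/T_k}.$$

By Lemma 3.1, the term subtracted from $\Phi_k(A)$ in Lemma 2.3 is therefore at least

$$\eta_k:=c_1k^{-\theta-(\Delta+H_1(\varepsilon''))/\Lambda}$$

for some $c_1>0$. Our choice of $\varepsilon''$ ensures that $k\eta_k\to\infty$.

Let $z_k=\max_{A\ne\emptyset}p_k(A)/\Phi_k(A)$. We have $\Phi_k\le1$ and $1/T_{k+1}-1/T_k=O(1/k)$. Thus Lemmas 2.3 and 3.1 give, for nonempty proper $A$,

$$p_{k+1}(A)\le z_k(1-\eta_k)\Phi_k(A)\le z_ke^{-\eta_k+O(1/k)}\Phi_{k+1}(A).$$

For $A=X$ the ratio is always one. It follows that $z_{k+1}\le\max(1,z_ke^{-\eta_k/2})$. Since $\sum_k\eta_k=\infty$, we have $z_k=1$ from some iteration on, and hence $p_k(j)\le\Phi_k(\{j\})$. Apply Lemma 3.1 and let $\varepsilon''\downarrow\varepsilon$. ∎

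Two special cases are worth noting. With $\varepsilon=0$, the theorem shows that consistent estimates suffice for convergence to $X^*$, with no rate and without convergence of $R(k)$. If instead the error $e$ does not depend on $k$, we may apply the theorem to $g+e$ with error zero. For large $\Lambda$ the chain then concentrates on the minimizers of $g+e$, so a fixed error is not amplified.

### 3.3 Worst-case selection rules

To attain the bound we need only that errors of size $\varepsilon$ keep recurring. The selection rule can wait for them.

**Assumption E2:** There are constants $a\in[0,1)$, $\gamma>0$ and $C>0$ with the following property. For every ordered pair $u\ne v$ and all large $k$, some $i\in[k,k+Ck^a]$ satisfies

$$|e_i(u)-e_i(v)-\varepsilon|\le i^{-\gamma}.\tag{3.4}$$

**Theorem 3.2** *Suppose that assumption E2 holds with $\varepsilon>0$, that $a<\theta<1$, and that*

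$$\Lambda\min(\theta-a,\gamma)>(2S+1)\Delta.\tag{3.5}$$

*Fix $j\in X$.*

*i. There is a $\theta$-admissible rule for which $\limsup_{k\to\infty}e^{I_j/T_k}p_k(j)>0$.*

*ii. If $j\ge2$ and $g_j-g_1<H_j$, there is a $\theta$-admissible rule for which $p_k(j)\to1$.*

*In both cases $R(k)$ is symmetric and uses no estimates from iterations later than $k$.*

**Proof:** We divide time into consecutive epochs, beginning at a fixed large iteration. In an epoch starting at $k$, use the objects of section 2 with

$$\pi_x=e^{-g_x/T_k},\qquad\lambda=e^{\varepsilon/T_k},\qquad n=\lceil\alpha^{-1}\log^2k\rceil.$$

Here $\alpha=k^{-\Delta/\Lambda}/2$, and the number $\delta$ of Lemma 2.4 decays faster than every power of $k$. The epoch will execute a word $V$, specified below, which is a concatenation of at most $S$ words $W_l^{uv}$.

The letters of $V$ are executed in order. While the current letter is $E^{uv}$, call iteration $i$ *active* if (3.4) holds. At every iteration set $R_{xy}(i)=i^{-\theta}$ for $x\ne y$. At an active iteration add $1/\log i$ to $R_{uv}(i)$ and $R_{vu}(i)$. Put the remaining mass on the diagonal. Pass to the next letter after $q=\lceil\log^3k\rceil$ active iterations. This rule is symmetric and $\theta$-admissible.

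Let $\tau=S\Delta/\Lambda$. The epoch has at most $k^{\tau+o(1)}$ active iterations. By E2, each wait that begins before time $2k$ lasts $O(k^a)$ iterations. Since $a+\tau<1$, the epoch has length at most $k^{a+\tau+o(1)}=o(k)$.

We compare each $P(i)$ with an ideal matrix. At an inactive iteration, the ideal matrix is the identity. At an active one, its only off-diagonal entries are

$$\widetilde P_{uv}=\frac{\min(1,\lambda\pi_v/\pi_u)}{\log i},\qquad \widetilde P_{vu}=\frac{\min(1,\pi_u/(\lambda\pi_v))}{\log i}.$$

This matrix equals $(1-s)I+sE^{uv}$, where $1/\log i\le s\le2/\log i$. A product of such matrices is again a convex combination of $I$ and $E^{uv}$. After $q$ of them, the coefficient of $I$ is at most $(1-1/\log2k)^q$, which decays faster than every power of $k$.

At an inactive iteration, the distance from $P(i)$ to its ideal matrix is $O(k^{-\theta})$. Since $t\mapsto e^{-[t]^+}$ is Lipschitz, the distance at an active iteration is

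$$O\big(k^{-\theta}+k^{-\gamma}\log k+(i-k)/k\big).$$

By (3.5), the sum of these distances over the epoch is at most

$$k^{a+\tau-\theta+o(1)}+k^{\tau-\gamma+o(1)}+k^{a+2\tau-1+o(1)}=o(k^{-\Delta/\Lambda}).\tag{3.6}$$

Up to an error $o(k^{-\Delta/\Lambda})$, the transition matrix of the whole epoch is therefore $V$. Up to the same error, that of any initial part of the epoch is a convex combination of two prefixes of $V$.

For (i), obtain $V$ from $\Pi_{\{j\}}$ by replacing each factor with the corresponding word. By Lemmas 2.4 and 2.5, the probability of $j$ at the end of the epoch is $\Phi(\{j\})+o(k^{-\Delta/\Lambda})$. Since $\Phi(\{j\})\asymp k^{-I_j/\Lambda}$ and $I_j\le\Delta$, assertion (i) follows.

For (ii), take $V=W_j^{1j}W_j^{2j}\cdots W_j^{j-1,j}$. For $u<j$, Lemma 3.1 gives

$$\frac{\pi_u}{\Gamma_j\pi_j}=O\big(e^{(g_j-g_1-H_j)/T_k}\big)\to0,$$

and also $m_{j+1}/\pi_j\le S/\lambda\to0$. Thus $\Pi_j^{uj}$ sends each point of $\{u\}\cup L_j$ to $j$ with probability $1-o(1)$, and fixes the other points. It follows that the probability of $j$ tends to one along the ends of the epochs. By (2.7), the $(j,j)$ entry of every prefix of $V$ is $1-o(1)$, uniformly in the prefix. Hence the probability of $j$ tends to one at the intermediate iterations as well. ∎

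Suppose now that $g$ is not constant, and let $j^*$ be the smallest non-optimal index. Define the *tolerance* $\varepsilon^*$ as the unique solution of

$$H_{j^*}(\varepsilon^*)=g_{j^*}-g_1.$$

**Corollary 3.1** *Fix $\varepsilon>0$ and $0<\theta<1$. Suppose that $\Lambda$ satisfies (3.3) and $\theta\Lambda>(2S+1)\Delta$. Consider all $\theta$-admissible rules and all error sequences with $|e_k(x)-e_k(y)|\le\varepsilon$.*

*i. The largest possible value of $\limsup_kT_k\log p_k(j)$ is $-I_j$.*

*ii. We have $p_k(X^*)\to1$ for all these rules and sequences if and only if $\varepsilon<\varepsilon^*$.*

*iii. If $\varepsilon>\varepsilon^*$, then $p_k(j^*)\to1$ for some rule and sequence.*

**Proof:** Let $e_k(x)=\varepsilon$ when $x\equiv k\pmod S$, and $e_k(x)=0$ otherwise. This sequence satisfies E2 with $a=0$ and $\gamma=1$. Apply Theorems 3.1 and 3.2, observing that $I_j\ge I_{j^*}=[g_{j^*}-g_1-H_{j^*}]^+$ for $j\ge j^*$. ∎

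**Example:** Let $g_x=x$. For $\varepsilon=2^{2-S}$ and $j\ge2$, the minimum in (3.1) is attained at $l=j$, and $H_j=2^{2-j}$. Hence

$$\varepsilon^*=2^{2-S}.$$

On the other hand, every estimate ranks all points correctly as soon as $\varepsilon<1$.

The limit point can also be very poor. Take $\varepsilon=2^{-r}$ for an integer $1\le r\le S-2$, and put $J=S-r$. Downward induction gives $H_J=1$ and, for $j\le J$,

$$b_j=J+1,\qquad H_j=1+\tfrac12(J-j)(J-j+1).$$

By Theorem 3.2(ii), for large $\Lambda$ the algorithm can be made to converge to any point $j$ with $2\le j\le S-r-\sqrt{2S}$.

**Remark:** At the cost of one extra point, these failures also occur with $R(k)$ converging to an irreducible matrix. Use the periodic errors above. Add a point $0$ with error zero and value $g_S+\varepsilon+D$, where $D>(2S+1)\Delta$. Replace the entries $i^{-\theta}$ in the construction by zero, and set $R_{x0}=R_{0x}=1/(4S)$ for $x\in X$. Then $R(k)$ converges to a lazy walk on a star. The algorithm enters $0$ with probability at most $k^{-D/\Lambda}$ and leaves it with probability $1/4$, so $p_k(0)=O(k^{-D/\Lambda})$. For $\Lambda>D$, estimate (3.6) holds on the original points with $\theta=D/\Lambda$, and both conclusions of Theorem 3.2 follow with the original $H_j$ and $I_j$.

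### 3.4 Sample sizes

The errors needed in Theorem 3.2 arise from ordinary unbiased sampling. Let $G(x,\omega)=g_x+\sigma\xi_x(\omega)$, where $\sigma>0$ and the $\xi_x$ are independent standard normal variables. Let $\hat g_k$ be the average over a new independent sample of size $N_k=\lceil c\log k\rceil$, where $c>0$.

**Corollary 3.2** *Suppose that $g$ is not constant, and let $c^*=4\sigma^2/(\varepsilon^*)^2$.*

*i. If $c>c^*$, then for each $\theta\in[0,1)$ and all sufficiently large $\Lambda$, with probability one every $\theta$-admissible rule gives $p_k(X^*)\to1$.*

*ii. If $c<c^*$, there is $\theta\in(0,1)$ such that, for all sufficiently large $\Lambda$, some $\theta$-admissible rule gives $p_k(j^*)\to1$ with probability one. The rule uses no future estimates.*

**Proof:** Put $\varepsilon_c=2\sigma/\sqrt c$. For $u\ne v$, the difference $e_k(u)-e_k(v)$ is normal with mean zero and variance $2\sigma^2/N_k$. It exceeds $\varepsilon>0$ with probability at most $k^{-(\varepsilon/\varepsilon_c)^2}$. By the Borel–Cantelli lemma, E1 holds with $\varepsilon_c$ almost surely. If $c>c^*$, then $\varepsilon_c<\varepsilon^*$, and (i) follows from Theorem 3.1.

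If $c<c^*$, choose $\varepsilon\in(\varepsilon^*,\varepsilon_c)$. Set $\zeta=(\varepsilon/\varepsilon_c)^2$, $\gamma=(1-\zeta)/3$ and $a=\zeta+2\gamma<1$. By the formula for the normal density, (3.4) has probability $i^{-\zeta-\gamma+o(1)}$. By independence, the probability that it fails throughout $[k,k+k^a]$ is at most $\exp(-k^{\gamma+o(1)})$, which is summable. Hence E2 holds almost surely, and Theorem 3.2(ii) applies with any $\theta\in(a,1)$. ∎

For $g_x=x$, the critical constant is $c^*=4^{S-1}\sigma^2$. By contrast, $c>4\sigma^2$ already ensures that, with probability one, all but finitely many estimates rank every point correctly.

## 4 Conclusions

We have determined how estimation errors and dynamic neighborhoods interact in the worst case, for admissible selection rules and sufficiently slow logarithmic cooling. The recursion (3.1) gives the exact exponent of each point and the exact tolerance of each non-constant objective function. That tolerance may be exponentially smaller than the accuracy needed to rank the points. In particular, it is not enough to check that the stationary distribution of each individual transition matrix concentrates on the optimum.

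Several questions remain open. We have not tried to find the smallest cooling constant $\Lambda$ for which the results hold, and laziness is used in Lemma 2.3. Our worst-case rules may also connect any pair of points and may coordinate their choices with the current errors. Theorem 3.1 still applies to admissible rules that are confined to a given sparse graph, or are chosen independently of the samples, but we do not know the exact tolerance for those smaller classes.
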